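\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Internal Controllability from Both Sides of an Imperfect Interface: a Short Proof and Two Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a wave equation in a two-component domain of $\R^n$, whose solution jumps across a Lipschitz interface in proportion to its conormal derivative. Monsurr\`o, Nandakumaran and Perugia stated an exact controllability theorem for this problem. We show that it is false as printed, for two independent reasons, and we give a short proof of a corrected version. In this version the control acts near the usual part of the exterior boundary and on both sides of the interface. The coefficients satisfy $(x\cdot\nabla)A\le\kappa A$ with $\kappa<2$, which follows from the original hypothesis when $n\le4$. The proof uses a cut-off and a dilation. It needs no star-shapedness and gives a smaller control time, independent of the interface coefficient. For the original one-sided control region, with a star-shaped inner component and the same condition on $A$, we prove that sufficiently regular data can be driven to rest.
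\end{abstract}

\section{Introduction}

This paper concerns the internal control of waves in a body made of two imperfectly bonded materials. The body is a bounded domain $\Omega\subset\R^n$, $n\ge2$. It contains an inclusion $\Omega_2\subset\subset\Omega$ with Lipschitz boundary $\Gamma$, surrounded by $\Omega_1=\Omega\setminus\overline\Omega_2$. The displacement vanishes on $\partial\Omega$. The bond along $\Gamma$ behaves like a layer of springs: the flux is continuous and is proportional to the jump of the displacement.

One wants to bring every initial state to rest at a time $T$ by a force acting in a prescribed region. By duality, this amounts to an observability inequality, which bounds the energy of a free wave by its size in that region.

Monsurr\`o, Nandakumaran and Perugia \cite[Theorem 4.1]{MNP} state that this is possible for large $T$ under the following assumptions.\footnote{Statements and numbering refer to the arXiv version of \cite{MNP}.} The set $\Omega_2$ is star-shaped about a point $x^0\in\Omega_2$, which we take as the origin. The coefficient matrix $A\ge\alpha I$ satisfies
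\begin{equation}\label{old}
nRM<\alpha,\qquad R=\sup_\Omega|x|,\quad M=\max_{i,j,k}\|\partial_ka_{ij}\|_\infty .
\end{equation}
The control acts near the part of $\partial\Omega$ where $x$ points outwards, and in a collar of $\Gamma$ lying \emph{inside} $\Omega_2$.

We do not prove this statement as printed, because it is false. It fails for $n=3$, $A=I$ and a suitable star-shaped Lipschitz inclusion, even if the control acts in all of $\Omega_2$ (Theorem \ref{ce1}). It also fails for $n=600$ with smooth coefficients, concentric balls and a two-sided collar (Theorem \ref{ce2}). Each example corresponds to a step in \cite{MNP}. The cut-off in Lemma 3.7 there must equal $1$ on $\Gamma$, vanish in $\Omega_1$ and be of class $C^1$, which is impossible. The bound for $(x\cdot\nabla)A$ in Lemma 3.3 there needs the factor $n^{3/2}$ in place of $n$.

Our main result, Theorem \ref{main}, makes the two corresponding corrections. The collar, however thin, lies on both sides of $\Gamma$, and \eqref{old} is replaced by $(x\cdot\nabla)A\le\kappa A$ with $\kappa<2$. This condition follows from \eqref{old} if $n\le4$, and in every dimension if $M$ bounds the Euclidean lengths of the gradients $\nabla a_{ij}$. The spaces of data and controls and all regularity assumptions are those of \cite{MNP}. Star-shapedness is dropped and the control time is smaller.

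The argument of \cite{MNP} derives a multiplier identity containing normal and tangential derivatives on $\partial\Omega$ and $\Gamma$, applies it to three vector fields, and then removes the gradient from the observation. We cut the wave off first, so that the interface disappears, and compare the result with a dilated copy of itself. No trace of a derivative is taken. We need no $H^2$ regularity, no approximation of the domain or the coefficients, and no compactness--uniqueness argument.

Section 2 fixes the setting. Section 3 proves the observability inequality, and Section 4 deduces the main theorem. The last two sections are not used in that proof. In Section 5 we return to the one-sided collar and a star-shaped $\Omega_2$, and control sufficiently regular data under the corrected condition on $A$. Section 6 contains the counterexamples. We do not decide whether a one-sided collar controls all data when $\Gamma$ is smooth.

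The Hilbert Uniqueness Method (HUM) and the use of multipliers for internal control are presented by Lions \cite{Li}, and our bound on the multiplier is Komornik's \cite{Ko}. For the microlocal approach see \cite{BLR}. Cut-off multipliers on nonsmooth domains were developed by Liu \cite{Liu}. The idea of obtaining a Rellich--Pohozaev inequality by testing with a dilated solution is taken from Ros-Oton and Serra \cite{RS}. The closest recent work is that of Ervedoza, Imba, Mercado and Osses \cite{EIMO}. They treat discontinuous coefficients in $C^2$ domains by regularization, with the same condition on $A$ and the same time as ours, but their solutions do not jump. Other control problems with imperfect interfaces are studied in \cite{FMP,MNP2}. Our first counterexample rests on the surface waves carried by Neumann gratings \cite{LM}. Lipschitz boundaries built from infinitely many rescaled blocks appear, for another purpose, in \cite{DP}. The second counterexample uses a trapped ray, an obstruction that goes back to Ralston \cite{Ra}.

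\section{Statement of the problem}

Let $\Omega,\Omega_1,\Omega_2$ be connected open sets as above, and put $D=\Omega_1\cup\Omega_2$. No regularity of $\partial\Omega$ is assumed. A function on $D$ is written $v=(v_1,v_2)$, and $[v]=v_1-v_2$ is its jump on $\Gamma$. We denote the norm and scalar product of $L^2(\Omega)$ by $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^2(\Gamma)$ by $\|\cdot\|_\Gamma$. Throughout,
\begin{equation}\label{hyp}
A=A^{t}\in W^{1,\infty}(\Omega)^{n\times n},\quad A\ge\alpha I,\quad h\in L^\infty(\Gamma),\quad h\ge h_0,
\end{equation}
with constants $\alpha,h_0>0$. If $n_i$ is the outer normal of $\Omega_i$, the control problem is
\begin{equation}\label{pb}
\begin{cases}
u''-\dv(A\nabla u)=\zeta&\text{in }D\times(0,T),\\
A\nabla u_1\cdot n_1=-A\nabla u_2\cdot n_2=-h[u]&\text{on }\Gamma\times(0,T),\\
u_1=0&\text{on }\partial\Omega\times(0,T),\\
u(0)=U^0,\quad u'(0)=U^1.
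\end{cases}
\end{equation}
Let $V$ be the closure in $H^1(\Omega_1)$ of the restrictions of $C_c^\infty(\Omega)$, and set
\[
H_\Gamma=V\times H^1(\Omega_2),\qquad W=L^2(0,T;H_\Gamma)\cap H^1(0,T;L^2(\Omega)),
\]
\[
a(v,\psi)=\int_DA\nabla v\cdot\nabla\psi+\int_\Gamma h[v][\psi],\qquad E(v)=\tfrac12\|v'\|^2+\tfrac12a(v,v).
\]
By the trace and Poincar\'e inequalities, $a(v,v)$ is equivalent to $\|v\|^2_{H^1(D)}$ on $H_\Gamma$. The form $a$ defines a positive self-adjoint operator $\cA$ in $L^2(\Omega)$ with compact inverse. By a \emph{wave} we mean a solution of $Lz:=z''+\cA z=0$ that involves only finitely many eigenfunctions of $\cA$. Waves are smooth in time, have constant energy $E(z)$, and are dense among the solutions of finite energy.

\begin{definition}\label{def}
A \emph{control in} an open set $\omega\subset D$ is an element $\zeta\in W'$ such that $\langle\zeta,\psi\rangle$ depends only on the restriction of $\psi$ to $\omega\times(0,T)$. (It is written $\zeta\chi_\omega$ in \cite{MNP}.) For $(U^0,U^1)\in L^2(\Omega)\times H_\Gamma'$, the solution of \eqref{pb} by transposition is the unique $u\in L^2(\Omega\times(0,T))$ such that
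\begin{equation}\label{tr}
\int_0^T(u,L\psi)\,dt=\langle U^1,\psi(0)\rangle-(U^0,\psi'(0))+\langle\zeta,\psi\rangle
\end{equation}
for all $\psi\in C([0,T];H_\Gamma)\cap C^1([0,T];L^2(\Omega))$ with $L\psi\in L^2(\Omega\times(0,T))$ and $\psi(T)=\psi'(T)=0$.
\end{definition}

If the final values of $\psi$ are arbitrary, the right-hand side acquires the terms $(u(T),\psi'(T))-\langle u'(T),\psi(T)\rangle$, which define the final state. Thus $u(T)=u'(T)=0$ means that \eqref{tr} holds with no condition on $\psi$ at time $T$. By linearity and density, it suffices to check this when $\psi$ is a wave.

We now give the geometric assumptions. The origin may be any point of $\R^n$. We suppose that
\begin{equation}\label{kappa}
(x\cdot\nabla)A\le\kappa A\quad\text{a.e. in }\Omega,\qquad0\le\kappa<2,
\end{equation}
in the sense of quadratic forms, and we put
\[
\gamma=1-\frac\kappa2,\qquad T_*=\frac{2R}{\gamma\sqrt\alpha}.
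\]
Let $F$ be the set of points of $\partial\Omega$ that have no neighbourhood $U$ with $e^s(U\cap\Omega)\subset\Omega$ for all small $s\ge0$. This set is compact. Given open sets $\cO_1\supset F$ and $\cO_2\supset\Gamma$, we define
\[
\omega_1=\Omega_1\cap\cO_1,\qquad\omega_2=\Omega_2\cap\cO_2,\qquad\omega_3=\Omega_1\cap\cO_2 .
\]
The control region of \cite{MNP} is $\omega_1\cup\omega_2$. The set $\omega_3$ is the outer half of the collar.

\begin{remark}\label{comp}
(i) We have $|(x\cdot\nabla)A\,\xi\cdot\xi|\le n^{3/2}RM|\xi|^2$. Hence, for $n\le4$, \eqref{old} implies \eqref{kappa} with $\kappa=2nRM/\alpha$. The same is true for every $n$ if $A$ is diagonal or if $M$ bounds the lengths $|\nabla a_{ij}|$. With this $\kappa$, the inequality $T>T_*$ reads
\[
\frac{T-T_0}{T}>\frac{nRM}{\alpha},\qquad T_0=\frac{2R}{\sqrt\alpha}.
\]
This is the time condition of \cite{MNP}, with a smaller $T_0$ that does not involve $h_0$.

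(ii) The set $F$ stands for $\partial\Omega(x^0)=\{x\in\partial\Omega:x\cdot n_1>0\}$, which is undefined when there is no normal. If $\partial\Omega$ is Lipschitz, then $F\subset\overline{\partial\Omega(x^0)}$. Indeed, away from this closure the distribution $x\cdot\nabla\chi_\Omega=-(x\cdot n_1)\,d\sigma$ is nonnegative, so $\chi_\Omega$ is nondecreasing along almost every ray. For small $U$ and $s$, the open set $e^s(U\cap\Omega)$ therefore lies in $\Omega$ up to a null set. Hence it lies in the interior of $\overline\Omega$, which is $\Omega$. As in \cite{Li}, we understand a neighbourhood of $\partial\Omega(x^0)$ to contain its closure.
\end{remark}

\section{The observability inequality}

In Sections 3--5 we assume \eqref{hyp}, \eqref{kappa} and $T>T_*$. Constants $C$ do not depend on the wave. We call an open set $G$ \emph{admissible} if $e^sG\subset D$ for all small $s\ge0$. Functions in $H^1_0(G)$ are extended by zero, and so have no jump.

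\begin{lemma}\label{dil}
If $G$ is admissible, $v\in H_0^1(G)$ and $g=-\dv(A\nabla v)\in L^2(D)$, then
\[
-2(g,x\cdot\nabla v)\le(n-2+\kappa)\,a(v,v).
\]
\end{lemma}

\begin{proof}
For small $s>0$, the function $v_s(x)=v(e^{-s}x)$ belongs to $H_0^1(D)$. Integrating \eqref{kappa} along rays gives $A(e^sx)\le e^{\kappa s}A(x)$ in $G$. Hence $a(v_s,v_s)\le e^{(n-2+\kappa)s}a(v,v)$ by a change of variables. Since $a(v_s-v,v_s-v)\ge0$,
\[
2(g,v_s-v)=2a(v,v_s-v)\le a(v_s,v_s)-a(v,v)\le\big(e^{(n-2+\kappa)s}-1\big)a(v,v).
\]
Divide by $s$ and use that $(v_s-v)/s\to-x\cdot\nabla v$ in $L^2$.
\end{proof}

\begin{lemma}\label{key}
There are an interval $I\subset\subset(0,T)$ and a constant $C$ with the following property. If $z$ is a wave, $G$ is admissible, $v\in C^2([0,T];H_0^1(G))$ and $f=v''-\dv(A\nabla v)\in C([0,T];L^2(D))$, then
\[
E(z)\le CJ,\qquad\text{where }J=\int_I\big(\|f\|^2+E(z-v)\big)\,dt .
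\]
\end{lemma}

\begin{proof}
Put $c=(n-\gamma)/2$, $Qv=x\cdot\nabla v+cv$ and $X=(v',Qv)$. The identity $(v,x\cdot\nabla v)=-\frac n2\|v\|^2$ gives
\[
\|Qv\|^2=\|x\cdot\nabla v\|^2-c(n-c)\|v\|^2\le\frac{R^2}{\alpha}\,a(v,v),
\qquad\text{so}\qquad|X|\le\frac R{\sqrt\alpha}E(v).
\]
The same identity for $v'$, and Lemma \ref{dil} with $g=f-v''$, give
\[
(v',Qv')=-\frac\gamma2\|v'\|^2,\qquad(v'',Qv)\le(f,Qv)-\frac\gamma2\,a(v,v).
\]
Adding these, we get $X'+\gamma E(v)\le(f,Qv)$.

Since $\gamma T>2R/\sqrt\alpha$, there is a nonnegative $\eta\in C_c^\infty(0,T)$ for which $\mu=\gamma\eta-R|\eta'|/\sqrt\alpha$ has positive integral: let $\eta$ rise to $1$ near $0$ and fall back near $T$. Let $I$ contain its support. Multiplying by $\eta$ and integrating by parts, we obtain
\[
\int_I\mu\,E(v)\,dt\le C\int_I\|f\|\,E(v)^{1/2}dt .
\]
By the triangle inequality, $|E(v)^{1/2}-E(z)^{1/2}|\le E(z-v)^{1/2}$. As $E(z)$ is constant, it follows that $E(z)\int_I\mu\le C\big(J+(JE(z))^{1/2}\big)$. Young's inequality completes the proof.
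\end{proof}

Shrinking $\cO_1$ and $\cO_2$ only strengthens our positive results. We may thus assume that their closures are disjoint, that $\cO_1\cap\Omega_2=\emptyset$, and that $\cO_2\subset\subset\Omega$. We fix $\varepsilon>0$ and $\varphi\in C^\infty(\R^n)$ such that
\[
\varphi(x)=0\ \text{ if }\dist(x,F\cup\Gamma)\le2\varepsilon,\qquad1-\varphi\in C_c^\infty(\cO_1\cup\cO_2).
\]

\begin{lemma}[observability inequality]\label{obs}
Let $\omega=\omega_1\cup\omega_2\cup\omega_3$. Every wave satisfies
\[
E(z)\le C\int_I\int_\omega\big(|z'|^2+|\nabla z|^2+|z|^2\big)=C\|z\|^2_{H^1(\omega\times I)} .
\]
\end{lemma}

\begin{proof}
The set $G=\{x\in\Omega:\dist(x,F\cup\Gamma)>\varepsilon\}$ is admissible, by the definition of $F$ and the compactness of $\overline G$. Apply Lemma \ref{key} to $v=\varphi z$. Here
\[
f=-2A\nabla\varphi\cdot\nabla z-z\dv(A\nabla\varphi),\qquad z-v=(1-\varphi)z .
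\]
Both functions vanish outside $\omega$, and $a$ is continuous for the norm of $H^1(D)$. Therefore $J\le C\|z\|^2_{H^1(\omega\times I)}$.
\end{proof}

\section{HUM and the exact controllability result}

\begin{theorem}\label{main}
Assume \eqref{hyp} and \eqref{kappa}, and let $T>T_*$. For every $(U^0,U^1)\in L^2(\Omega)\times H_\Gamma'$ there is a control $\zeta\in W'$ in $\omega=\omega_1\cup\omega_2\cup\omega_3$ such that the solution of \eqref{pb} satisfies $u(T)=u'(T)=0$.
\end{theorem}

\begin{proof}
For a wave $z$ put $\ell(z)=(U^0,z'(0))-\langle U^1,z(0)\rangle$. By Lemma \ref{obs},
\begin{equation}\label{ell}
|\ell(z)|\le C\|z\|_{H^1(\omega\times I)}.
\end{equation}
The Riesz theorem gives $y\in H^1(\omega\times I)$ with $\ell(z)=(y,z)_{H^1(\omega\times I)}$ for all waves. Define $\langle\zeta,\psi\rangle=(y,\psi)_{H^1(\omega\times I)}$ for $\psi\in W$. This is a control in $\omega$, and both sides of \eqref{tr} vanish when $\psi$ is a wave.
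\end{proof}

Any other final state in $L^2(\Omega)\times H_\Gamma'$ is reached by first subtracting the free solution that ends in that state.

\begin{remark}
The form of observability inequality stated in \cite{MNP} also follows for this $\omega$. For Lipschitz $p$ and $v\in H_\Gamma$, expanding both sides gives the standard localization identity
\begin{equation}\label{ims}
a(pv,pv)=a(v,p^2v)+\int_Dv^2A\nabla p\cdot\nabla p .
\end{equation}
Apply Lemma \ref{obs} to a region $\tilde\omega$ defined by smaller neighbourhoods. Choose $p\in C_c^\infty((\cO_1\cup\cO_2)\times(0,T))$ equal to $1$ on $\tilde\omega\times I$. Since $\int_0^Ta(z,p^2z)=\int_0^T(z',(p^2z)')$, identity \eqref{ims} yields
\[
E(z)\le C\int_0^T\!\!\int_\omega\big(|z'|^2+|z|^2\big).
\]
With this scalar product, the proof above gives a control of the form $(-y''+y)\chi_\omega$, as in \cite{MNP}.
\end{remark}

\section{Control of regular data from one side of the interface}

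\begin{theorem}\label{one}
Assume \eqref{hyp} and \eqref{kappa}, let $T>T_*$, and let $\Omega_2$ be star-shaped about $0$. For every $U^0\in\operatorname{Dom}(\cA^3)$ and $U^1\in\operatorname{Dom}(\cA^{5/2})$ there is a control $\zeta\in W'$ in $\omega=\omega_1\cup\omega_2$ such that $u(T)=u'(T)=0$.
\end{theorem}

We use a classical estimate of Ne\v cas \cite[Theorem 4.24]{Mc}. Let $U$ be a bounded Lipschitz domain, and let $A$ be symmetric, Lipschitz and uniformly elliptic on $\overline U$. If $y\in H_0^1(U)$ and $\dv(A\nabla y)\in L^2(U)$, then the conormal derivative of $y$ lies in $L^2(\partial U)$, with norm at most $C\|\dv(A\nabla y)\|_{L^2(U)}$.

\begin{proof}
Fix intervals $I\subset\subset I_1\subset\subset I_2\subset\subset I_3\subset\subset(0,T)$. For a wave $z$ put $E=E(z)$ and
\[
S=\sum_{k\le2}\int_{I_1}\|\partial_t^kz_1\|_\Gamma^2\,dt,\qquad
\cN(z)=\sum_{k\le6}\int_{I_2}\|\partial_t^kz\|^2_{H^1(\omega)}\,dt .
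\]

\emph{Step 1: $E\le C(\cN+S)$.} Define $w(t)\in V$ by $\dv(A\nabla w)=0$ in $\Omega_1$ and $z_1-w\in H_0^1(\Omega_1)$, and set $w=0$ in $\Omega_2$. Let $y\in H_0^1(\Omega_1)$ solve $-\dv(A\nabla y)=w$. Green's formula gives $\|w\|^2=-\int_\Gamma(A\nabla y\cdot n_1)z_1$. Apply Ne\v cas' estimate to a cut-off of $y$ near $\Gamma$, and argue likewise for the time derivatives. This gives
\[
\|\partial_t^kw\|\le C\|\partial_t^kz_1\|_\Gamma .
\]
Testing $Lz=0$ with $w$, we find
\[
\int_{\Omega_1}A\nabla w\cdot\nabla w=\int_{\Omega_1}A\nabla z_1\cdot\nabla w=-(z'',w)-\int_\Gamma h[z]z_1 .
\]
Multiply by a nonnegative function of $C_c^\infty(I_1)$ equal to $1$ on $I$, and integrate by parts once in time. We obtain $\int_I\|\nabla w\|^2\le C(ES)^{1/2}$.

Since $\Omega_2$ is star-shaped, $e^s\Omega_1$ does not meet $\overline\Omega_2$ for $s\ge0$. Hence
\[
G=\{x\in\Omega_1:\dist(x,F)>\varepsilon\}\cup\{x\in\Omega_2:\dist(x,\Gamma)>\varepsilon\}
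\]
is admissible. Let $\tilde\varphi=1$ in $\omega_3$ and $\tilde\varphi=\varphi$ elsewhere in $D$. Apply Lemma \ref{key} to $v=\tilde\varphi(z-w)$, for which
\[
f=-\tilde\varphi w''-2A\nabla\tilde\varphi\cdot\nabla(z-w)-(z-w)\dv(A\nabla\tilde\varphi),\qquad z-v=(1-\tilde\varphi)z+\tilde\varphi w .
\]
The result is $E\le C(\cN+S+(ES)^{1/2})$, which proves the claim.

\emph{Step 2: $S\le C(\cN+(E\cN)^{1/2})$.} On $\Gamma$ we have $z_1=z_2+[z]$, and the trace theorem bounds the contribution of $z_2$ by $C\cN$. Lift $[z(t)]$ to $H^1(\Omega_2)$, multiply by $1-\varphi$, and extend by zero to $\Omega_1$. This gives $\psi\in H_\Gamma$, vanishing outside $\omega_2$, with $[\psi]=-[z]$ and $\|\psi\|_{H^1(D)}\le CE^{1/2}$. Testing $L\partial_t^mz=0$ with $\psi$, we get
\[
\Big|\int_\Gamma h[\partial_t^mz][z]\Big|\le CE^{1/2}\big(\|\partial_t^{m+2}z\|_{L^2(\omega_2)}+\|\partial_t^mz\|_{H^1(\omega_2)}\big).
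\]
Let $\xi\in C_c^\infty(I_2)$ equal $1$ on $I_1$. For $k\le2$, this estimate with $m\le4$ yields
\[
\int_{I_2}\!\int_\Gamma h\,\big|\partial_t^k(\xi[z])\big|^2=(-1)^k\int_{I_2}\!\int_\Gamma h\,\xi[z]\,\partial_t^{2k}(\xi[z])\le C(E\cN)^{1/2}.
\]
The claim follows. Together with Step 1, it gives $E(z)\le C\cN(z)$.

\emph{Step 3: removing the time derivatives.} Let $b(t)=(\delta-|t|)_+^2$ with $\delta$ small, and $K=b*b*b$. The derivatives of $K$ up to order $6$ are finite measures. Moreover,
\[
\int b(t)\cos(\lambda t)\,dt=\frac{4(\delta\lambda-\sin\delta\lambda)}{\lambda^3}\ge\frac1{C\lambda^2}
\]
for every eigenvalue $\lambda^2$ of $\cA$. The time convolution $K*z$ is a wave, so
\[
E(\cA^{-3}z)\le CE(K*z)\le C\cN(K*z)\le C\|z\|^2_{H^1(\omega\times I_3)} .
\]
For our data, $|\ell(z)|\le CE(\cA^{-3}z)^{1/2}$. Thus \eqref{ell} holds with $I_3$ in place of $I$, and we conclude as in Theorem \ref{main}.
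\end{proof}

\section{Counterexamples to the original statement}

Both examples rely on approximate eigenfunctions that are small in the control region.

\begin{lemma}\label{qm}
Let $p$ be smooth on each $\overline\Omega_i$ and equal to $1$ on $\omega$. Suppose that, for $j\ge j_0\ge1$, there are functions $y_j\in\operatorname{Dom}(\cA)$, orthonormal in $L^2(\Omega)$, and numbers $\lambda_j\ge2^j$ such that
\[
\|(\cA-\lambda_j^2)y_j\|+\|\nabla(py_j)\|+\lambda_j\|py_j\|\le C\lambda_j^{3/4}.
\]
Then no control in $\omega$ drives the data $U^0=\sum_jy_j/j\in L^2(\Omega)$, $U^1=0$ to rest, whatever the time $T$.
\end{lemma}

\begin{proof}
Otherwise \eqref{tr} holds for $\psi=\lambda_j^{-1}\sin(\lambda_jt)\,y_j$. Since $\langle\zeta,\psi\rangle=\langle\zeta,p\psi\rangle$, we get
\[
\frac1j=\langle\zeta,p\psi\rangle-\int_0^T(u,L\psi)\,dt\le C\lambda_j^{-1/4}\le C2^{-j/4},
\]
which is false for large $j$.
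\end{proof}

\begin{theorem}\label{ce1}
Let $n=3$, $\Omega=\{|x|<2\}$, $A=I$ and $h=1$, so that \eqref{old} holds. There are a Lipschitz domain $\Omega_2\subset\{|x|<1\}$, star-shaped about $0$, and $U^0\in L^2(\Omega)$ such that no control in $\omega=\Omega_2\cup\{3/2<|x|<2\}$ drives $(U^0,0)$ to rest in any time.
\end{theorem}

\begin{proof}
We dig rings of small pits in the unit ball. Each ring traps a wave on the outer side of $\Gamma$.

\emph{The domain.} Let $r=|x|$, and let $\theta$ and $\sigma$ be longitude and latitude. Put $d_j=4^{-j}$, $N_j=d_j^{-4}$ and $\Omega_2=\{r<\rho(\theta,\sigma)\}$, where
\[
\rho=1-10\sum_{j\ge1}\ \sum_{k=0}^{2N_j-1}\Big(\frac1{N_j}-\Big|\theta-\frac{(k+\frac12)\pi}{N_j}\Big|-|\sigma-2d_j|\Big)_+ .
\]
The summands have disjoint supports, away from the poles. Hence $\rho$ is a positive Lipschitz function on the sphere, and $\Omega_2$ is a star-shaped Lipschitz domain. The pits are the components of $\{\rho<r<1\}\subset\Omega_1$.

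Fix a large $j$ and omit it from the notation. Constants below do not depend on $j$. Let $P$ be the union of the $2N$ pits of the $j$-th ring, and
\[
B=\{|r-1|<d,\ |\sigma-2d|<d\},\qquad B'=\{|r-1|<d/2,\ |\sigma-2d|<d/2\}.
\]
The sets $B$ are disjoint for different $j$. Each contains $P$ and meets no other pit. The reflections in the planes $\theta=k\pi/N$ preserve $B\cap\Omega_1$ and $B\cap\Omega_2$. Let $Y$ be the space of $v\in H_\Gamma$ that vanish outside $B$ and are odd under all these reflections. Let $y\in Y$ minimize $a(y,y)$ subject to $\|y\|=1$, and call the minimum $\lambda^2$. Then
\begin{equation}\label{eig}
a(y,\psi)=\lambda^2(y,\psi)
\end{equation}
for $\psi\in Y$. By averaging with signs over the reflection group, \eqref{eig} also holds for all $\psi\in H_\Gamma$ with compact support in $B$.

\emph{The size of $\lambda$.} Take $v=\pm(1-r)$ in the pits of $P$, with alternating signs, and $v=0$ elsewhere. Then $v\in Y$ and $|\nabla v|=1$ in $P$. In the coordinates $(r,\theta,\sigma)$ each pit is a pyramid of height $10/N$ with base in $r=1$, and the Jacobian is $1+o(1)$. So the mean of $v^2$ over a pit is $(10+o(1))N^{-2}$. A pit has volume of order $N^{-3}$ and contributes $O(N^{-4})$ to $\int_\Gamma[v]^2$. Therefore
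\[
\lambda^2\le\big(\tfrac1{10}+o(1)\big)N^2+O(N)\le N^2/4 .
\]

Now let $v\in Y$ be arbitrary. Outside $P$, almost every circle $\{r,\sigma\text{ constant}\}$ in $B$ splits into arcs of angle at most $\pi/(2N)$. Each arc lies in one $\Omega_i$ and has an end on a reflection plane, where $v=0$. On such an arc $N^2\int v^2\le\int|\partial_\theta v|^2$. Since $|\partial_\theta v|\le\frac54|\nabla v|$ in $B$, we obtain
\begin{equation}\label{poin}
\lambda^2\int_{\Omega\setminus P}v^2\le\tfrac12\|\nabla v\|^2\qquad(v\in Y).
\end{equation}
In particular $\int_Py^2\ge\frac12$. As $|P|\le CN^{-2}$, the H\"older and Sobolev inequalities in $\Omega_1$ give $\frac12\le|P|^{2/3}\|y_1\|_{L^6}^2\le CN^{-4/3}\lambda^2$. Hence
\begin{equation}\label{low}
d^{-2}\le C\lambda^{3/4},
\end{equation}
and so $\lambda\ge2^j$ for large $j$.

\emph{Smallness in $\Omega_2$.} Use $(0,y_2)\in Y$, which vanishes on $P$, in \eqref{poin} and \eqref{eig}. With the trace inequality in $\Omega_1$, this gives
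\[
\tfrac12\|\nabla y_2\|^2\le\|\nabla y_2\|^2-\lambda^2\|y_2\|^2=\int_\Gamma(y_1-y_2)y_2\le\tfrac14\|y_1\|_\Gamma^2\le C\|y_1\|\,\|y_1\|_{H^1(\Omega_1)}\le C\lambda .
\]
By \eqref{poin} again,
\begin{equation}\label{small}
\|\nabla y_2\|+\lambda\|y_2\|\le C\lambda^{1/2}.
\end{equation}

\emph{Cutting off.} Choose a Lipschitz function $q(r,\sigma)$ equal to $0$ on $P$ and to $1$ outside $B'$, with $|\nabla q|\le C/d$. By \eqref{poin}, \eqref{ims} and \eqref{eig},
\[
\tfrac12\|\nabla(qy)\|^2\le a(qy,qy)-\lambda^2\|qy\|^2=\int_Dy^2|\nabla q|^2\le Cd^{-2}.
\]
Thus $\|\nabla y\|_{L^2(D\setminus B')}\le C/d$. Next choose $\chi=\chi_1(r)\chi_2(\sigma)\in C_c^\infty(B)$ equal to $1$ on $B'$, with $0\le\chi\le1$, $|\nabla\chi|\le C/d$ and $|\Delta\chi|\le C/d^2$. Where $\nabla\chi\ne0$, the interface coincides with the unit sphere, and $\chi_1'(1)=0$. So $\nabla\chi$ is tangent to $\Gamma$. For $\psi\in H_\Gamma$, apply \eqref{eig} to $\chi\psi$ and integrate by parts. No boundary term arises, and
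\[
a(\chi y,\psi)-\lambda^2(\chi y,\psi)=\int_D(y\nabla\psi-\psi\nabla y)\cdot\nabla\chi=-(2\nabla\chi\cdot\nabla y+y\Delta\chi,\psi).
\]
Hence $\chi y\in\operatorname{Dom}(\cA)$ and $\|(\cA-\lambda^2)(\chi y)\|\le Cd^{-2}$, while $\|\chi y\|^2\ge\frac12$.

The functions $\chi y/\|\chi y\|$ obtained for different $j$ have disjoint supports. By \eqref{low} and \eqref{small}, they satisfy the hypotheses of Lemma \ref{qm}, with $p=1$ on $\omega$ and $p=0$ on $\Omega_1\cap\{r\le5/4\}$.
\end{proof}

\begin{theorem}\label{ce2}
Let $n=600$, $\Omega=\{|x|<6/5\}$, $\Omega_2=\{|x|<11/10\}$ and $h=1$. There are a smooth $A$ satisfying \eqref{hyp} and \eqref{old}, and $U^0\in L^2(\Omega)$, such that no control in $\omega=D\cap\{|x|>21/20\}$ drives $(U^0,0)$ to rest in any time.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the plane spanned by $e_1+\dots+e_{300}$ and $e_{301}+\dots+e_{600}$. Put $A=I+|\Pi x|^4\,\Pi$ and $\alpha=1$. Since $|\Pi_{ij}|\le1/300$ and $|(\Pi x)_k|\le|x|/\sqrt{300}$, we have $M\le4R^3\,300^{-3/2}$. Hence
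\[
nRM\le8(6/5)^4/\sqrt{300}<1 .
\]
With polar coordinates $(r,\theta)$ in that plane and $\tilde x=x-\Pi x$,
\[
-\dv(A\nabla\,\cdot\,)=-r^{-1}\partial_r\big(r(1+r^4)\partial_r\big)-(r^{-2}+r^2)\partial_\theta^2-\Delta_{\tilde x}.
\]
For $k=2^j$ put $\lambda^2=2k^2+2\sqrt2\,k$ and
\[
y=g(r)\cos(k\theta)\,\chi_1(r)\chi_2(\tilde x),\qquad g(r)=e^{-k(r-1)^2/\sqrt2}.
\]
Here $\chi_1,\chi_2$ are fixed smooth cut-offs, supported in $|r-1|<1/100$ and $|\tilde x|<1/100$ and equal to $1$ near $r=1$ and $\tilde x=0$. We have
\[
-2g''+\big(2+4(r-1)^2\big)k^2g=\lambda^2g,
\]
while $r^{-2}+r^2=2+4(r-1)^2+O(|r-1|^3)$ and $1+r^4=2+O(|r-1|)$. So on the support of $y$,
\[
|(\cA-\lambda^2)y|\le C\big(k^2|r-1|^3g+|r-1|\,|g''|+|g'|+g\big).
\]
Since $g$ is a Gaussian of width $k^{-1/2}$, this gives $\|(\cA-\lambda^2)y\|\le Ck^{1/2}\|y\|$. The functions $y$ are orthogonal for different $k$ and are supported in $\{|x|<51/50\}$. After normalizing them, Lemma \ref{qm} applies with any smooth $p$ that vanishes on this ball and equals $1$ on $\omega$.
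\end{proof}

\end{document}
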